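# Hidden Defiance and Sign Reversal in Repeated Stochastic Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** When individuals have stable treatment probabilities and make conditionally independent choices under an exogenous binary instrument, a panel makes monotonicity refutable (de Paula and Tamer, 2026). This paper determines how large a violation can escape refutation. For every number of periods $T\ge2$ and every first stage $\tau\in(0,1)$, we give an exact formula for the largest amount of negative responsiveness in a population whose choices are distributed like those of a monotone population. For fixed $\tau$ it is asymptotic to $0.439\ldots(1-\tau)/T^2$.

We then ask how negative the Wald estimand can be when every type has a nonnegative mean effect and the joint law of choices and outcomes is consistent with monotonicity. For outcomes in $[0,1]$ and $T^{-2}\le\tau\le1/2$, the worst case has order $1/(\tau T^2)$. It falls to order $1/(\tau T^4)$ if outcome shocks are independent over time and of the choices, and average treatment probabilities are bounded away from zero and one. Neither condition changes the order by itself. Finally, for a known first stage between $(nT)^{-1/2}$ and $1/2$, we find, up to universal constants, the smallest violation detectable with $n$ individuals.

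## 1 Introduction

The causal interpretation of an instrumental-variables (IV) estimate rests on monotonicity. If the instrument moves some people into treatment and others out of it, the Wald estimand can be negative although treatment harms nobody (Imbens and Angrist, 1994). The same is true when choices are stochastic. Let $r_i$ be the change that the instrument induces in individual $i$'s treatment probability, and let $\Delta_i$ be her mean treatment effect. The Wald estimand is

$$\theta=\frac{E[\Delta_ir_i]}{\tau},\qquad \tau=E[r_i]>0$$

(DiNardo and Lee, 2011; Small et al., 2017). Its negative weights add up to $-A^-/\tau$, where

$$A^-=E[\max\{-r_i,0\}].$$

We call $A^-$ the amount of *defiance*.

De Paula and Tamer (2026) show that $T$ repeated choices identify the first $T$ moments of $r_i$. Monotonicity, which they call one-sided responsiveness, is refuted if no distribution on $[0,1]$ has these moments (their Proposition 5). They suggest strengthening the test with cross moments of the treatment probabilities, and bounding the share of negatively responsive types. They also identify co-moments of choices and outcomes.

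A researcher who goes on to report $\theta$ needs to know what *passing* such tests guarantees, and whether other tests could guarantee more. This paper answers both questions for the worst case.

The problem has precedents in econometrics and statistics. In a cross section, Balke and Pearl (1997) and Kitagawa (2015) give testable implications of instrument validity, and de Chaisemartin (2017) gives conditions under which defiers can be tolerated. Chen, Roth and Spiess (2026) show that one randomization of a finite population yields little power against violations of monotonicity. With $T$ repeated Bernoulli trials, a mixing distribution is determined up to Wasserstein distance of order $1/T$ (Tian, Kong and Valiant, 2017; Vinayak et al., 2019), and the same limit applies to goodness-of-fit testing (Kania, Wasserman and Balakrishnan, 2025). These results bound hidden defiance only by $O(1/T)$.

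Closest in technique are Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018), who test positivity in Gaussian noise. They match $T$ moments of a distribution on an interval with a distribution that has an atom at distance of order $T^{-2}$ outside it. That device is theirs, and it already gives a lower bound of order $T^{-2}$ if the first stage is left free.

Relative to this work, the paper makes three contributions.

First, it solves the extremal problem for choice data exactly, at every $T\ge2$ and $\tau\in(0,1)$. The moment test of de Paula and Tamer turns out to have the best possible worst-case guarantee on $A^-$. In contrast, no finite panel improves the trivial worst-case bound on the *share* of negatively responsive types.

Second, it determines the order of the largest sign reversal that the complete data can hide, for outcomes in $[0,1]$ and $T^{-2}\le\tau\le1/2$. Under de Paula and Tamer's assumptions, outcomes improve the guarantee by at most a factor of four. Suppose in addition that outcome shocks are independent over time and of the choices, and that average treatment probabilities lie in $[\omega,1-\omega]$ with $0\le\omega\le1/4$. The largest reversal then has order

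$$\frac{1}{\tau T^2(1+\omega T^2)}.$$

A single moment inequality gives this guarantee, and an explicit example shows that no other use of the data improves its order.

Third, it gives matching upper and lower bounds on the defiance detectable with $n$ individuals, when the first stage is known and lies in $[(nT)^{-1/2},1/2]$.

## 2 Stable Types and Equivalent Populations

There are two states, $z$ and $z'$. Individual $i$'s type $G_i$ consists of treatment probabilities $u_i=p_i(z)$ and $v_i=p_i(z')$, and outcome distributions $Q_i(\cdot\mid d)$ on $[0,1]$ with means $\mu_i(d)$, $d\in\{0,1\}$. Write

$$r_i=v_i-u_i,\qquad \bar p_i=\frac{u_i+v_i}{2},\qquad \Delta_i=\mu_i(1)-\mu_i(0).$$

We observe $(Z_{it},D_{it},Y_{it})$ for $t=1,\dots,T$, with individuals drawn independently from a common population.

**Assumption 1 (Stable kernels).** The state path is independent of the type and of all residual draws. Given the type and the state path, choices are independent over time, with success probability $p_i(Z_{it})$. The outcome is $Y_{it}=Y_{it}(D_{it})$, where $Y_{it}(d)$ has law $Q_i(\cdot\mid d)$ given $G_i$, and has mean $\mu_i(d)$ given $G_i$ and all states and choices.

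This is the panel model of de Paula and Tamer (2026, Assumptions 3 and 4) with bounded outcomes, and we maintain it throughout. It allows outcome shocks to be serially dependent.

**Definition 1.** A population is *one-sided* if $r_i\ge0$ almost surely. Two populations are *choice-equivalent* if, for every state path in $\{z,z'\}^T$, they give the same law of $(D_{it})_{t\le T}$. They are *equivalent* if the same holds for $(D_{it},Y_{it})_{t\le T}$.

In the *fair design*, states are assigned by independent fair coins. Let $S_{it}=1$ if $(Z_{it},D_{it})$ is $(z',1)$ or $(z,0)$, and let $S_{it}=-1$ otherwise. Under the fair design these signs are i.i.d. given $G_i$, with mean $r_i$. Choice-equivalent populations therefore share the moments $E[r_i^j]=E[S_{i1}\cdots S_{ij}]$, $j\le T$.

The converse holds for *symmetric* types, meaning those with $\bar p_i=1/2$. For them $S_{it}$ has mean $r_i$ in either state. If $r_i\sim F$, then for every state path

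$$\Pr(S_{i1}=s_1,\dots,S_{iT}=s_T)=2^{-T}\int\prod_{t=1}^T(1+rs_t)\,dF(r).\tag{1}$$

This depends on $F$ only through its first $T$ moments.

Below, $\delta_x$ is a point mass and $\mathrm{Ch}_m$ is the Chebyshev polynomial defined by $\mathrm{Ch}_m(\cos\varphi)=\cos m\varphi$. The letters $c$ and $C$ denote positive universal constants.

## 3 What Choice Data Can Hide

For $T\ge2$, $0<\tau<1$ and $0<s\le\bar s=\operatorname{arsinh}1$, define

$$a(s)=\coth s\,\cosh((T-1)s),\qquad b(s)=\sinh((T-1)s),$$

$$f(s)=\frac{a(s)^2}{1-\tau}+\frac{b(s)^2}{\tau},\qquad H_T(\tau)=\frac1{\min_{0<s\le\bar s}f(s)}.$$

The minimum exists because $f(s)\to\infty$ as $s\to0$.

**Proposition 1 (Exact limit of hidden defiance).** *Let $T\ge2$ and $0<\tau<1$.*

*(a) If $E[r_i]=\tau$ and the first $T$ moments of $r_i$ are those of a distribution on $[0,1]$, then $A^-\le H_T(\tau)$.*

*(b) Some population of symmetric types has first stage $\tau$, has $A^-=H_T(\tau)$, and is choice-equivalent to a one-sided population of symmetric types.*

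*(c) Let $\lambda=\max_{y>0}y/\cosh y=0.6627\ldots$ Then*

$$H_T(\tau)\le\min\left\{\frac{(1-\tau)\lambda^2}{(T-1)^2},\frac{\sqrt\tau}{T}\right\},\qquad \lim_{T\to\infty}T^2H_T(\tau)=(1-\tau)\lambda^2.$$

*If $\tau\le1/2$, then also $H_T(\tau)\ge\frac17\min\{T^{-2},\sqrt\tau/T\}$.*

The proof uses polynomials of Bernstein–Szegő type (Szegő, 1975, Section 2.6), together with the alternating interpolation weights familiar from optimal extrapolation (Hoel and Levine, 1964).

**Lemma 1.** *For each integer $m\ge2$ and real $k$, there is a polynomial $P=P_{m,k}$ of degree at most $m$ such that*

$$P(-\sinh^2s)=\{\cosh s\cosh((m-1)s)+k\sinh s\sinh((m-1)s)\}^2\tag{2}$$

*for all $s$, and $0\le P(r)\le1-r+k^2r$ on $[0,1]$.*

*If $k>0$, there are nodes $0=t_0<\dots<t_m=1$ such that the upper bound is attained at the even-numbered nodes and $P$ vanishes at the odd-numbered ones. If $k\ge1$, the absolute values of the coefficients of $P$ sum to at most $k^26^m$.*

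*Proof.* The square of $\frac{1+k}2\mathrm{Ch}_m(y)+\frac{1-k}2\mathrm{Ch}_{m-2}(y)$ is even in $y$. It is therefore a polynomial $P$ of degree at most $m$ in $r=1-y^2$. Setting $y=\cosh s$ gives (2). Setting $y=\cos\varphi$ gives

$$P(\sin^2\varphi)=\big[\operatorname{Re}\{e^{\mathrm i(m-1)\varphi}(\cos\varphi+\mathrm ik\sin\varphi)\}\big]^2.$$

The complex number in braces has squared modulus $1-r+k^2r$, which gives the bounds on $[0,1]$. For $k>0$ its argument increases from $0$ to $m\pi/2$ as $\varphi$ goes from $0$ to $\pi/2$. Let $t_j$ be the value of $r$ at which the argument is $j\pi/2$.

Zeros of $P$ in $(0,1)$ are at least double, so the odd nodes supply all $m$ zeros. These zeros are positive, and hence the coefficients alternate in sign. For $k\ge1$ their absolute values sum to $P(-1)\le k^2\cosh^2(m\bar s)\le k^26^m$. ∎

*Proof of Proposition 1.* Let $k(s)=(1-\tau)b(s)/\{\tau a(s)\}>0$. Direct substitution gives

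$$\{a(s)+k(s)b(s)\}^2=\{1-\tau+k(s)^2\tau\}f(s).\tag{3}$$

By (2), $P_{T,k}(-x)=x\{a(s)+kb(s)\}^2$ whenever $x=\sinh^2s$.

(a) Let $s_*$ minimize $f$, and fix $k=k(s_*)$. The function $a+kb$ is convex, because $a$ is log-convex and $b$ is convex. At $s_*$ we have $f'=2a(a'+kb')/(1-\tau)$. Thus $a+kb$ satisfies at $s_*$ the first-order condition for a minimum on $(0,\bar s]$, including when $s_*=\bar s$. By convexity, $s_*$ minimizes $a+kb$.

Together with (3) and $P_{T,k}\ge0$, this gives

$$P_{T,k}(r)\ge(1-\tau+k^2\tau)f(s_*)\max\{-r,0\},\qquad -1\le r\le1.$$

The expectation of $P_{T,k}(r_i)$ can be computed from the matching distribution on $[0,1]$, which has mean $\tau$. By Lemma 1 it is at most $1-\tau+k^2\tau$. Hence $f(s_*)A^-\le1$.

(b) Take any $s\in(0,\bar s]$, and put $x=\sinh^2s$ and $k=k(s)$. Lagrange interpolation at the nodes of $P_{T,k}$ gives, for every polynomial $g$ of degree at most $T$,

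$$g(-x)=\sum_{j=0}^Tw_jg(t_j),\qquad w_j=\prod_{l\ne j}\frac{-x-t_l}{t_j-t_l}.$$

The sign of $w_j$ is $(-1)^j$. With $\Sigma=\sum_{j\text{ even}}w_j$, it follows that

$$F_1=\frac1\Sigma\Big(\delta_{-x}+\sum_{j\text{ odd}}|w_j|\delta_{t_j}\Big),\qquad F_0=\frac1\Sigma\sum_{j\text{ even}}w_j\delta_{t_j}\tag{4}$$

are probability distributions with the same first $T$ moments. Call their common mean $\tau'$.

Apply the interpolation formula to $g=P_{T,k'}$ for an arbitrary real $k'$. Lemma 1 gives

$$x(a+k'b)^2\le\Sigma\,(1-\tau'+k'^2\tau'),$$

with equality at $k'=k$. The two sides must then have the same derivative in $k'$ at that point. Equality of derivatives and of values yields

$$xb(a+kb)=\Sigma k\tau',\qquad xa(a+kb)=\Sigma(1-\tau').$$

Hence $\tau'/(1-\tau')=b/(ka)=\tau/(1-\tau)$, so $\tau'=\tau$. By (3), $\Sigma=xf(s)$, and $F_1$ has defiance $x/\Sigma=1/f(s)$. Take $s=s_*$ and apply (1).

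(c) Since $\coth s\ge1/s$, we have $a\ge(T-1)/\lambda$. This gives the first upper bound, and evaluating $f$ at $s=y/T$, with $y$ the maximizer defining $\lambda$, then gives the limit. Also $ab\ge\sinh((T-1)s)/\sinh s\ge T-1$, so $f\ge2ab/\sqrt\tau\ge T/\sqrt\tau$.

For the lower bound, take $s=y/T$ with $0<y\le1$. Then $a\le(T/y)\cosh1$ and $b\le y\sinh1$, so $f\le5T^2/y^2+2y^2/\tau$. Choose $y^2=\min\{1,T\sqrt\tau\}$. ∎

Part (a) uses only the moments of $r_i$, whereas the populations in (b) agree on the entire choice law. If everyone has outcome zero, they agree on outcomes too. Cross moments and outcome data can refute monotonicity in additional populations, but they cannot lower the worst case for $A^-$.

**Corollary 1 (What a passed test guarantees).** *Let $T\ge2$ and $0<\tau<1$. Consider the populations with first stage $\tau$ that are choice-equivalent to a one-sided population.*

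*(a) If $\Delta_i\in[\underline\Delta,\overline\Delta]\subseteq[-1,1]$, then*

$$\underline\Delta-(\overline\Delta-\underline\Delta)\frac{H_T(\tau)}\tau\le\theta\le\overline\Delta+(\overline\Delta-\underline\Delta)\frac{H_T(\tau)}\tau,$$

*and both bounds are attained.*

*(b) The supremum of $\Pr(r_i<0)$ is $1-\tau$, whatever the value of $T$.*

*Proof.* We have $\tau(\theta-\underline\Delta)=E[(\Delta_i-\underline\Delta)r_i]\ge-(\overline\Delta-\underline\Delta)A^-$. Equality holds in the population of Proposition 1(b) if $\Delta_i=\overline\Delta$ when $r_i<0$ and $\Delta_i=\underline\Delta$ otherwise. The upper bound is symmetric.

For (b), $\tau\le\Pr(r_i>0)$ gives one inequality. For the other, the negative atom in (4) has mass $1/\{f(s)\sinh^2s\}$, which tends to $1-\tau$ as $s\to0$. ∎

For two periods the formula reduces to $H_2(\tau)=(\sqrt\tau-\tau)/2$. With a first stage of $0.1$, the largest hidden negative weight is:

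| $T$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $H_T(\tau)/\tau$ | 1.08 | 0.47 | 0.18 | 0.04 |

## 4 Outcome Data and the Sign of the Wald Estimand

The example in Corollary 1(a) gives negatively responsive types different effects from everyone else, so outcomes might expose them. We now require the entire law of the data to be consistent with monotonicity.

Let $R_T(\tau,\omega)$ be the supremum of $-\theta$ over populations that

1. have first stage $\tau$;
2. satisfy $\Delta_i\ge0$ and $\omega\le\bar p_i\le1-\omega$ almost surely; and
3. are equivalent to a one-sided population.

A researcher who observes such a population with $\theta<0$ finds no evidence against monotonicity. She concludes that treatment lowers the mean outcome of some types, although it does so for none.

The constructions below end with the same *padding* step. Suppose two measures over types have a common mass of at most $1/2$ and a common integral of $r$ in $[0,\tau]$, where $\tau\le1/2$. In both, put the missing mass on one symmetric type with outcome zero. Its responsiveness can be chosen in $[0,1]$ so that the first stage is $\tau$. Padding preserves equivalence, $A^-$ and $E[\Delta_ir_i]$.

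### 4.1 Persistent Outcome Shocks

**Proposition 2 (Sign reversal under the maintained model).** *For $T\ge2$, $T^{-2}\le\tau\le1/2$ and $0\le\omega\le1/2$,*

$$\frac{H_T(\tau)}{4\tau}\le R_T(\tau,\omega)\le\frac{H_T(\tau)}\tau.$$

*In particular, $R_T(\tau,\omega)$ has order $1/(\tau T^2)$.*

*Proof.* The upper bound is Corollary 1(a) with $\Delta_i\in[0,1]$.

For the lower bound, write the extremal distribution in (4) as $F_1=w\delta_{-x}+\nu$, and use symmetric types throughout. Call an individual *helped* if $(Y_{it}(0),Y_{it}(1))=(0,1)$ in all periods, and *hurt* if this pair is always $(1,0)$.

In the true population, put mass $w/4$ on a type with $r=-x$ that is helped with certainty. Add types with responsiveness measure $\nu/2$ whose outcome kernels are both Bernoulli$(1/2)$. Their residual outcome shock is one fair coin, tossed once, that makes them helped or hurt. These types satisfy Assumption 1 and have $\Delta_i=0$.

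In the one-sided population, outcomes are deterministic. Helped types have responsiveness measure $F_0/4$, and hurt types have $\nu/4$.

The hurt have measure $\nu/4$ in both populations, and the helped have measures $F_1/4$ and $F_0/4$. Within either group, outcomes are a fixed function of choices, so (1) gives equivalence. The common mass is $(2-w)/4\le1/2$. The integral of $r$ is $\{2\tau+H_T(\tau)\}/4\le\tau$, because $H_T(\tau)\le\sqrt\tau/T\le\tau$. After padding, $\theta=-wx/(4\tau)=-H_T(\tau)/(4\tau)$. The order follows from Proposition 1(c). ∎

### 4.2 Independent Outcome Shocks

That example relies on a persistent shock being indistinguishable from a difference in types. The next assumption excludes it.

**Assumption 2 (Independent outcome shocks).** Given $G_i$, the pairs $(Y_{it}(0),Y_{it}(1))$ are independent over time and independent of the choice draws.

Define $R_T^{\mathrm{ind}}(\tau,\omega)$ like $R_T(\tau,\omega)$, but with both populations required to satisfy Assumption 2.

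**Proposition 3 (Sign reversal with independent shocks).** *For $T\ge2$, $T^{-2}\le\tau\le1/2$ and $0\le\omega\le1/4$,*

$$\frac{c}{\tau T^2(1+\omega T^2)}\le R_T^{\mathrm{ind}}(\tau,\omega)\le\frac{6}{\tau T^2(1+\omega T^2)}.$$

*The lower bound holds with binary outcomes, finitely many types, and $\omega\le\bar p_i\le1-\omega$ in both populations.*

*Proof of the upper bound.* Let $m=\lceil T/2\rceil$ and consider the Fejér polynomial

$$K(t)=\frac{1-\mathrm{Ch}_m(1-2t)}{2m^2t},$$

which has degree $m-1$. It equals $\sin^2(m\varphi)/(m\sin\varphi)^2$ at $t=\sin^2\varphi$, and $\sinh^2(ms)/(m\sinh s)^2$ at $t=-\sinh^2s$. Therefore

$$0\le K(t)\le\min\{1,1/(m^2t)\}\ \text{ on }[0,1],\qquad K(t)\ge1\ \text{ for }t\le0.\tag{5}$$

Put $\tilde\Delta_i=4\bar p_i(1-\bar p_i)\Delta_i\in[-1,1]$. Under the fair design and Assumption 2, periods are i.i.d. given the type, and

$$E[2(\mathbf 1\{Z_{it}=z'\}-\mathbf 1\{Z_{it}=z\})Y_{it}\mid G_i]=r_i\Delta_i,$$

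$$E[2(Y_{it}-Y_{it'})(D_{it}-D_{it'})\mid G_i]=\tilde\Delta_i\qquad(t\ne t').$$

Products over disjoint periods thus identify $E[r_i\Delta_i\tilde\Delta_i^j]$ whenever $1+2j\le T$. Since $2m-1\le T$, equivalent populations have the same value of the left side of

$$E\big[r_i\Delta_i\{1-K(\tilde\Delta_i)\}\big]\ge0.\tag{6}$$

By (5), $\Delta_i\{1-K(\tilde\Delta_i)\}\ge0$ for either sign of $\Delta_i$. So (6) holds in the one-sided population, and hence in the true one.

In the true population, $0\le\Delta_i\le1$ and $4\bar p_i(1-\bar p_i)\ge3\omega$. By (5),

$$0\le\Delta_iK(\tilde\Delta_i)\le\min\Big\{1,\frac4{3\omega T^2}\Big\}\le\frac3{1+\omega T^2}.$$

Inequality (6) now gives

$$\tau\theta\ge E[r_i\Delta_iK(\tilde\Delta_i)]\ge-\frac{3A^-}{1+\omega T^2}.$$

Finally, $A^-\le\lambda^2/(T-1)^2\le2/T^2$ by Proposition 1. ∎

The lower bound exchanges a type that responds negatively and gains from treatment for one that responds positively and loses. It does so along two curves of types that cross.

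*Proof of the lower bound.* Let $x=1/(10T^2)$.

*Step 1: an extrapolation identity.* We construct a finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $[0,1]$ such that, for every polynomial $g$ of degree at most $T$,

$$g(x)+g(-x)=\int g\,d\sigma,\qquad |\sigma|([0,1])\le3,\qquad\int y\,d|\sigma|(y)\le\frac x2.\tag{7}$$

Let $x=t_0<\dots<t_{T-1}=1$ be the points at which $\mathrm{Ch}_{T-1}\big(1-2\frac{t-x}{1-x}\big)$ equals $(-1)^j$. Let $w_j$ be the Lagrange weights that extrapolate from these points to $-x$. They have signs $(-1)^j$, and $w_0=\prod_{j\ge1}(t_j+x)/(t_j-x)\ge1$. Interpolating this Chebyshev polynomial and using $\operatorname{arcosh}(1+y)\le\sqrt{2y}$ gives

$$\sum_j|w_j|=\mathrm{Ch}_{T-1}\Big(1+\frac{4x}{1-x}\Big)\le\cosh\Big(T\sqrt{\frac{8x}{1-x}}\Big)\le\cosh(0.91)<\frac32.$$

Hence $e_j=\mathbf 1\{j=0\}-w_j$ satisfies $\sum_j|e_j|=\sum_j|w_j|-1\le1/2$.

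Write $g(y)=g(0)+y\tilde g(y)$, where $\tilde g$ has degree at most $T-1$. Then

$$g(x)+g(-x)=2g(0)+x\{\tilde g(x)-\tilde g(-x)\}=2g(0)+x\sum_je_j\tilde g(t_j).$$

So (7) holds with $\sigma=2\delta_0+\sum_je_j(x/t_j)(\delta_{t_j}-\delta_0)$.

*Step 2: two curves of types.* Outcomes are binary, with $\mu(0)=1/2$ and $\mu(1)=1/2+\Delta$. Let $h=\max\{x,4\omega\}\le1$ and $\Delta_*=x/\{2(3h+x)\}$. For $y\in[-x,1]$, define types $(u,v,\Delta)$ by

$$\gamma_1(y)=\Big(\frac{3h+x}8,\ \frac{3h+x}8+\frac y2,\ \Delta_*\Big),$$

$$\gamma_2(y)=\Big(\frac{3h+y}8,\ \frac{3h+y}8\cdot\frac{3h+5x}{3h+x},\ \frac y{2(3h+y)}\Big).$$

On both curves $u\in[0,1/2]$, $v\in[0,1]$, $|\Delta|\le1/2$ and $\bar p\in[h/4,3/4]\subseteq[\omega,1-\omega]$. The curves meet at $\gamma_1(x)=\gamma_2(x)$.

On $\gamma_1$, the effect is positive and $r=y/2$. On $\gamma_2$, the effect has the sign of $y$ and $r=\Delta_*(3h+y)>0$. On both,

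$$r\Delta=\Delta_*y/2,\qquad r\le(x+|y|)/2.\tag{8}$$

In a state with treatment probability $p\in\{u,v\}$, the four values of $(D,Y)$ have probabilities $p/2+p\Delta$, $p/2-p\Delta$, $(1-p)/2$ and $(1-p)/2$. Along either curve these are affine in $y$. Given any state path, the probability of any $T$-period record is therefore a polynomial $g_l(y)$ of degree at most $T$ along $\gamma_l$, and $g_1(x)=g_2(x)$.

*Step 3: the exchange.* Subtracting the identity in (7) for $g_2$ from that for $g_1$ and rearranging gives

$$g_1(-x)+\int g_1\,d\sigma^-+\int g_2\,d\sigma^+=g_2(-x)+\int g_1\,d\sigma^++\int g_2\,d\sigma^-.$$

Write $\gamma_l\sigma^\pm$ for the image of $\sigma^\pm$ under $\gamma_l$. The display says that

$$\nu_1=\delta_{\gamma_1(-x)}+\gamma_1\sigma^-+\gamma_2\sigma^+,\qquad \nu_0=\delta_{\gamma_2(-x)}+\gamma_1\sigma^++\gamma_2\sigma^-$$

give every record the same weight. All types in $\nu_1$ have $\Delta\ge0$, and all types in $\nu_0$ have $r\ge0$.

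By (7) and (8), their common mass is at most $4$ and their common integral of $r$ lies in $[0,3x]\subseteq[0,\tau]$. Moreover,

$$\int r\Delta\,d\nu_1=\frac{\Delta_*}2\Big(-x+\int y\,d|\sigma|\Big)\le-\frac{x\Delta_*}4.$$

Divide both measures by $8$ and pad. Since $\Delta_*\ge x/(8h)$ and $h\le x(1+40\omega T^2)$,

$$-\tau\theta\ge\frac{x^2}{256h}\ge\frac{c}{T^2(1+\omega T^2)}.\qquad∎$$

The order $T^{-4}$ thus needs both conditions. Without independent shocks, Proposition 2 gives order $T^{-2}$ even when $\bar p_i=1/2$ for everyone. Without overlap, Proposition 3 gives order $T^{-2}$ even when shocks are independent.

## 5 Detecting Defiance in Finite Samples

So far the law of the data has been treated as known. Now observe $n$ individuals under the fair design, and suppose the first stage is known to be $\tau$. Let $A^*(n,T,\tau)$ be the infimum of the values $A$ for which some test has size at most $0.05$ over one-sided populations and power at least $0.95$ whenever $A^-\ge A$. Define

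$$N=n\min\{1,T\tau^2\},\qquad L=\min\{T,1+\log N\},\qquad\varepsilon=T^{-1/2}L^{-3/2}.$$

**Proposition 4 (Smallest detectable defiance).** *For $T\ge2$ and $(nT)^{-1/2}\le\tau\le1/2$,*

$$c\Big(\frac1n+\min\{\varepsilon,\sqrt{\tau\varepsilon}\}\Big)\le A^*(n,T,\tau)\le C\Big(\frac1n+\min\{\varepsilon,\sqrt{\tau\varepsilon}\}\Big).$$

When $L=T$, the second term has the order of $H_T(\tau)$. Otherwise the sample supports only about $\log N$ moments. For $\tau\le T^{-1/2}$, the relevant sample size $N$ is the concentration parameter $nT\tau^2$.

The exponent $3/2$ already appears in the Gaussian lower bound of Blanchard, Carpentier and Gutzeit (2018). Our lower bound applies their rescaling to the pair (4), with a moment expansion like that of Kania, Wasserman and Balakrishnan (2025, Lemma 3). The upper bound estimates a polynomial without bias, following Lepski, Nemirovski and Spokoiny (1999). The polynomial is that of Lemma 1, applied to majority votes over blocks of periods.

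*Proof of the lower bound.* Use symmetric types with outcome zero. It suffices to find pairs of populations, one of them one-sided, whose sample laws are within $1/4$ in total variation.

First compare $r_i\equiv\tau$ with the population in which a fraction $1/(4n)$ instead has $r_i=\pm1$ with probabilities $(1\pm\tau)/2$. The distance is at most $1/4$, and $A^-\ge1/(16n)$.

For the other term, let $M=\lceil9L\rceil$. If $M\ge T$, then $\varepsilon\le C/T^2$ and Proposition 1(b) and (c) suffice. Otherwise $L=1+\log N$. Put $\beta=\frac13\sqrt{M/T}$ and $\eta=\min\{1/2,\tau/\beta\}$, and take the extremal pair $F_0,F_1$ for $M$ periods and first stage $\eta$.

For $l=0,1$, give mass $1/4$ to $r=0$ and mass $1/4$ to $r=\beta y$ with $y\sim F_l$, and then pad. The population built from $F_1$ has

$$A^-=\beta H_M(\eta)/4\ge c\min\{\beta/M^2,\sqrt{\beta\tau}/M\}\ge c\min\{\varepsilon,\sqrt{\tau\varepsilon}\}.$$

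The two populations share their first $M$ moments of $r$. For $j\ge2$ we have $\int|y|^jdF_l\le\int y^2dF_l=\int y^2dF_0\le\eta$, so their $j$th moments differ by at most $\beta^j\eta/2$. The atom at zero gives each sign sequence probability at least $2^{-T}/4$. Expand (1) in products of signs, which are orthonormal under the uniform law. The chi-squared divergence for one individual satisfies

$$\chi^2\le\eta^2\sum_{j>M}\binom Tj\beta^{2j}\le\eta^2\sum_{j>M}(e/9)^j\le\eta^2e^{-M}.$$

Since $M\ge9$, we have $\eta^2\le\min\{1,T\tau^2\}$, and so $n\chi^2\le Ne^{-M}\le e^{-9}$. The total variation distance is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}<1/4$. ∎

*Proof of the upper bound.* Let $m=\min\{T,3+\lfloor(\log N)/5\rfloor\}$, and let $\ell$ be the largest odd integer not exceeding $T/m$. Then $m\ge L/5$ and $\ell\ge T/(3m)$. If $m=2$, then $T=2$ and $\ell=1$.

*Step 1: the statistic.* Take $m$ disjoint blocks of $\ell$ periods. For a given individual, let $\bar S_j$ be the average of $S_{it}$ in block $j$, and let $B_j$ be its sign. The function $\psi(r)=E[B_j\mid r]$ is odd, and differentiating the binomial tail gives

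$$\psi'(r)=\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-r^2)^{(\ell-1)/2},\qquad \frac{\sqrt\ell}2\le\psi'(0)\le\sqrt\ell.$$

Write $y=\sqrt\ell\,|r|$. The factor $(1-r^2)^{(\ell-1)/2}$ is at least $1/2$ when $y\le1$, so

$$\tfrac14\min\{1,y\}\le|\psi(r)|\le\min\{1,y\}.\tag{9}$$

Let $q=\Pr(B_j=-1\mid r)$. By Hoeffding's inequality, $q\le\min\{1/2,e^{-y^2/2}\}$ for $r\ge0$, and $1-q\le e^{-y^2/2}$ for $r<0$.

Put

$$\kappa=\min\{1,\tau\sqrt\ell\},\qquad k=\kappa^{-1/2},\qquad\Lambda=m^2+mk,\qquad\xi=\frac1{\Lambda\sqrt\ell}.$$

With $P_{m,k}(t)=\sum_jc_jt^j$, define

$$W=\sum_{j=0}^mc_jB_1\cdots B_j+\frac1\xi\,\bar S_1B_2\prod_{j=3}^m\mathbf 1\{B_j=-1\}.$$

Independence across blocks gives

$$E[W\mid r]=P_{m,k}(\psi(r))+\Lambda y|\psi(r)|q^{m-2}\ge0.$$

*Step 2: one-sided populations.* For $r\ge0$, the bounds on $q$ give $yq^{m-2}\le2^{3-m}$ and $y^2q^{m-2}\le1$. When $m=2$, these hold because $y\le1$. By (9), $E[\psi(r_i)]\le\kappa$. Lemma 1 therefore gives

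$$E[W]\le1+k^2\kappa+(m^2+m)2^{3-m}\le14.$$

*Step 3: negative responsiveness.* We show that $E[W\mid r]\ge c\Lambda y$ for $r<0$. Let $y_m=\sqrt{2\log(2m)}$.

- Suppose $y\le1$. For $x\in[0,1]$, (2) gives $P_{m,k}(-x)\ge(m-1)^2x$ and $P_{m,k}(-x)\ge\{1+k(m-1)x\}^2\ge2kmx$. Hence $P_{m,k}(-x)\ge\Lambda x/5$, and (9) applies.
- Suppose $1<y<y_m$. By (2) and (9), the first term is at least $\frac{k^2}4\sinh^2\{(m-1)\operatorname{arsinh}\frac12\}$. This is positive and exponential in $m$, whereas $\Lambda y\le2km^2y_m$.
- Suppose $y\ge y_m$. Then $q^{m-2}\ge1/2$, so the second term is at least $\Lambda y/8$.

Since $\Lambda y=|r|/\xi$, every population satisfies $E[W]\ge cA^-/\xi$.

*Step 4: variance.* By Lemma 1, the first sum in $W$ is at most $k^26^m$ in absolute value. The conditional second moment of the other term is at most $\Lambda^2(1+y^2)q^{m-2}\le\Lambda^2(2+\ell\max\{-r,0\})$. Since $4\Lambda^2\le k^436^m$,

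$$E[W^2]\le3k^436^m+2A^-/\xi^2.$$

Also $k^4\le3mn/N$ and $3m\,36^m\le e^{5m}\le e^{15}N$. The sample average $\bar W$ thus has variance at most $C_0+2A^-/(n\xi^2)$, where $C_0=3e^{15}$.

Reject when $\bar W>14+\sqrt{20C_0}$. By Chebyshev's inequality the size is at most $0.05$. Once $A^-/\xi$ exceeds a large constant, the same inequality bounds the probability of accepting by $C\{(\xi/A^-)^2+1/(nA^-)\}$. Hence $A^*\le C(\xi+1/n)$.

Finally, $\varepsilon'=1/(m^2\sqrt\ell)$ is at most $C\varepsilon$, and

$$\xi\le\min\{\varepsilon',\sqrt\kappa/(m\sqrt\ell)\}\le\min\{\varepsilon',\sqrt{\tau\varepsilon'}\}.\qquad∎$$

**Remark 1 (Other designs).** The lower bound holds for every rule for assigning the two states, including rules that react to past choices. For symmetric types, the law of each new sign does not depend on the state chosen. The data under any such rule can therefore be simulated from signs with law (1).

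## 6 Conclusion

In the stable-kernel model, passing the moment test limits defiance to $H_T(\tau)$, and no test gives a better uniform guarantee. For bounded outcomes and $T^{-2}\le\tau\le1/2$, the complete data can still hide a wrongly signed Wald estimand of order $1/(\tau T^2)$. Independent outcome shocks and overlap together reduce this to order $1/(\tau T^4)$, and inequality (6) is the only additional check required.

These are worst-case results, and a particular data distribution may permit much less defiance. The constants in Propositions 3 and 4 are not optimized, and the test in Section 5 establishes a rate rather than a practical procedure. We have not determined the order of the largest reversal when $\tau<T^{-2}$, or the sample size needed to exploit (6).
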